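\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\bibpunct{(}{)}{;}{a}{}{,}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}{Lemma}
\newtheorem{prop}[lem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\fD}{f_{\mathrm{D}}}
\newcommand{\pD}{\hat p_{\mathrm{D}}}

\begin{document}

\title{A short proof of exact minimaxity for\\ random walk dynamic linear models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give an elementary proof of the theorem of Takanashi and McAlinn that the
random walk dynamic linear model, started from Lebesgue and Jeffreys priors,
has an exact minimax predictive density under Kullback-Leibler risk. The proof
uses a change of variables, the inequality $1+\log u\le u$, and the volumes of
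two cylinders. It needs no filtering recursions, approximating Bayes rules,
moment conditions, or Hunt-Stein theorem. The original statement leaves open how
the law of the past observations depends on the parameter. We prove it for the
law used in the original proof. We then determine all scale-shift families with
a positive density for which the conclusion holds, and show that Gaussianity
alone does not imply it.
\end{abstract}

\section{Introduction}

Dynamic linear models (DLMs) are a standard tool for forecasting series whose
level, regression coefficients, and volatility drift over time
\citep{WH97}. For such series the distant past says little about the present,
so guarantees that hold at a fixed sample size are of particular value.
\citet[Theorem~3.1]{TM19}, hereafter TM, state such a guarantee. With a flat
prior on the initial coefficients and the prior $1/v_0$ on the initial variance,
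the one-step predictive density of the random walk DLM has constant
Kullback-Leibler (KL) risk, and this constant is the minimax risk.

The difficulty is that the prior is improper, so one cannot simply compare Bayes
risks. TM approximate it by other priors, follow the effect of the approximation
through a backward matrix recursion, and treat the variance by a separate
information inequality. That inequality is adapted from \citet{LB04}, the
closest earlier work, who proved minimaxity of the invariant-prior predictive
density in location, scale, and regression families.

There are three established routes to results of this kind. The first bounds
the difference between two Bayes risks along a sequence of proper priors
\citep{LB04}. The second, due to \citet{GS51}, recenters the Bayes rules of
increasingly diffuse priors, proves that they converge, and applies Fatou's
lemma. See \citet{KMST13} for predictive densities, and \citet{MS18} for a
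streamlined version in point estimation. The third identifies the best
equivariant rule and appeals to a Hunt-Stein theorem \citep{Kiefer57,BM81}.
Recent work on logarithmic loss in general group models includes \citet{BH24}
for prediction and \citet{PLHG24} for testing.

This paper has three parts. First, we observe that one step of the DLM is a
right multiplication in the scale-shift group, which preserves the prior. This
removes the dynamics from the problem (Section~\ref{sec:equiv}). Second, we
prove minimaxity by comparing an arbitrary competitor directly with the DLM
predictive density. The competitor integrates out, and a ratio of two volumes
is all that remains (Section~\ref{sec:minimax}). Third, we show that the
conventions needed to make TM's statement precise cannot be dropped
(Section~\ref{sec:ext}). Minimaxity of right Haar predictive densities is a
known principle, and averaging over almost invariant sets is a classical device
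\citep{GS51,Folner55,Kiefer57}. Our contribution is the direct comparison,
which replaces the main technical step of each route above.

\section{Preliminaries}

\subsection{Data generating process}\label{sec:dgp}

Fix a time $t$. We observe $y=(y_1,\dots,y_t)^\top$ and predict $z=y_{t+1}$.
Let $x_s\in\R^d$, $d=J+1$, consist of an intercept and $J$ covariates, and let
$X$ have rows $x_1^\top,\dots,x_t^\top$. As in TM, the analysis is path-wise:
$x_1,\dots,x_{t+1}$ are held fixed while the responses are transformed or
integrated out. We assume $\operatorname{rank}X=d<t$. This loses nothing, since
otherwise the posterior is improper and the predictive density does not exist
(Appendix~\ref{app:lem}).

The unknown parameter is $g=(\theta,\sigma)\in G=\R^d\times(0,\infty)$, the
coefficient vector and residual scale at time $t+1$. We write
\begin{equation}\label{eq:dgp}
y=X\theta+\sigma e,\qquad z=x_{t+1}^\top\theta+\sigma\varepsilon,\qquad
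(e,\varepsilon)\sim f,
\end{equation}
where $f$ is a positive Borel density on $\R^{t+1}$ that does not depend on $g$.
This is the scale-shift structure on which TM's constant risk claim
rests.\footnote{TM display the shift of every past $y_s$ with the covariate
$x_{t+1}$. The shift that matches their transformation of the coefficients
uses $x_s$, as in eq.~\eqref{eq:dgp}.} The coordinates of $e$ may be dependent
and differently distributed; they absorb all past drift in the coefficients and
the volatility. TM's Gaussian transition density is the case in which
$\varepsilon\sim N(0,1)$ is independent of $e$. We denote the joint, marginal,
and conditional densities under eq.~\eqref{eq:dgp} by $p_g(y,z)$, $p_g(y)$, and
$p_g(z\mid y)$.

\subsection{Equivariant model}\label{sec:dlm}

In terms of $\sigma_s=\sqrt{v_s}$, the random walk DLM is
\begin{subequations}\label{eq:dlm}
\begin{align}
y_s&=x_s^\top\theta_s+\sigma_s\varepsilon_s, & \varepsilon_s&\sim N(0,1),\\
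\theta_s&=\theta_{s-1}+\sigma_s w_s, & w_s&\sim N(0,W_s),\\
\sigma_s&=c_s\sigma_{s-1}, & c_s&=\sqrt{\beta/\gamma_s},
\end{align}
\end{subequations}
with $\gamma_s\sim\mathrm{Beta}(\beta n_{s-1}/2,(1-\beta)n_{s-1}/2)$ and all
innovations independent. The constants $\beta\in(0,1]$ and $n_s>0$ and the
positive semidefinite matrices $W_s$ are given, and may depend on the
covariates. The value $\beta=1$ means $c_s=1$. Let $\pD(z\mid y)$ be the
predictive density under the initial prior $d\theta_0\,dv_0/v_0$.

The KL risk averages over the past, so it requires a law for $y$ given the state
$g=(\theta_{t+1},\sigma_{t+1})$. TM's statement does not specify one. Their
proof uses the law of the DLM: it carries the prior from time $0$ to time $t+1$
along the random walk (their Section~3.3) and computes Bayes risks under the DLM
(their Appendix~B.5). To write this law down, put
$r_s=\sigma_s/\sigma_{t+1}=(c_{s+1}\cdots c_{t+1})^{-1}$ and solve
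eq.~\eqref{eq:dlm} backward. The result is eq.~\eqref{eq:dgp} with
\begin{equation}\label{eq:err}
e_s=r_s\varepsilon_s-x_s^\top\sum_{j=s+1}^{t+1}r_jw_j\quad(1\le s\le t),
\qquad \varepsilon=\varepsilon_{t+1}.
\end{equation}
Given all $c_j$ and $w_j$, this vector is nondegenerate normal. It therefore
has a positive density, which we call $\fD$. Since $\varepsilon_{t+1}$ is
independent of $e$, the target $p_g(z\mid y)$ is
$N(x_{t+1}^\top\theta,\sigma^2)$, as in TM. The past is Gaussian if $\beta=1$,
and Gaussian given the volatilities otherwise.

\section{Finite sample predictive properties}

\subsection{The statistical decision problem}

A predictive density is any Borel function $q(z\mid y)\ge0$ with
$\int q(z\mid y)\,dz=1$. Its loss and risk, both in $[0,\infty]$, are
\[
L(g,y,q)=\int p_g(z\mid y)\log\frac{p_g(z\mid y)}{q(z\mid y)}\,dz,\qquad
R_f(g,q)=\int L(g,y,q)\,p_g(y)\,dy.
\]

The set $G$ is a group, with identity $\iota=(0,1)$, and it acts on the data:
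\[
(\theta,\sigma)(a,c)=(\theta+\sigma a,\sigma c),\qquad
gy=X\theta+\sigma y,\qquad gz=x_{t+1}^\top\theta+\sigma z.
\]
Thus eq.~\eqref{eq:dgp} reads $(y,z)=(ge,g\varepsilon)$. We call $q$ equivariant
if $\sigma q(gz\mid gy)=q(z\mid y)$. Up to a factor of $2$, the prior
$d\theta\,dv/v$ is $\lambda(dg)=d\theta\,d\sigma/\sigma$. Translating $\theta$
and then rescaling $\sigma$ shows that
\begin{equation}\label{eq:haar}
\int F(gh)\,\lambda(dg)=\int F(g)\,\lambda(dg)
\qquad\text{for all }h\in G\text{ and Borel }F\ge0.
\end{equation}
The predictive density of eq.~\eqref{eq:dgp} under the prior $\lambda$ is
\[
\hat p_f(z\mid y)=\frac{m(y,z)}{m(y)},\qquad
m(y,z)=\int p_g(y,z)\,\lambda(dg),\qquad m(y)=\int m(y,z)\,dz.
\]

\subsection{Equivariance}\label{sec:equiv}

Let $b(y)=(X^\top X)^{-1}X^\top y$ and $S(y)=|y-Xb(y)|$ be the least squares
coefficient and residual norm, and put $T(y)=(b(y),S(y))$. Outside the column
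space of $X$, which is a null set, we have $T(y)\in G$ and $T(gy)=gT(y)$.

\begin{lem}\label{lem:main}
\textup{(a)} For every Borel set $C\subset G$,
\begin{equation}\label{eq:vol}
\int_{\{T(y)\in C\}}m(y)\,dy=\lambda(C).
\end{equation}
\textup{(b)} Outside an invariant null set of $y$, $\hat p_f$ is a positive,
equivariant predictive density.

\noindent\textup{(c)} $\pD=\hat p_{\fD}$ almost everywhere.
\end{lem}

\begin{proof}
See Appendix~\ref{app:lem}.
\end{proof}

Null sets do not affect any risk, and we ignore them from now on.

\subsection{Exact minimaxity}\label{sec:minimax}

\begin{theorem}\label{thm:main}
For every positive density $f$ and every $g\in G$,
\[
R_f(g,\hat p_f)=\min_q\,\sup_{g'\in G}R_f(g',q),
\]
where the minimum is over all predictive densities. In particular, for $f=\fD$,
the random walk DLM predictive density $\pD$ has constant KL risk and is exact
minimax.
\end{theorem}

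The proof is in Appendix~\ref{app:thm}. Writing $\ell(e)=L(\iota,e,\hat p_f)$,
it establishes two facts.
\begin{enumerate}
\item The risk of $\hat p_f$ equals $\E\,\ell(e)$ for every $g$.
\item There are explicit sets $K_k\uparrow G$ and $B_k\subset G$ such that, for
every $q$ and $k\ge2$,
\begin{equation}\label{eq:key}
\E\bigl[(1+\ell(e))\ind\{T(e)\in K_k\}\bigr]\le
\frac{1}{\lambda(B_k)}\int_{B_k}R_f(g,q)\,\lambda(dg)
+\Bigl(1+\frac1k\Bigr)^{d}\Bigl(1+\frac2k\Bigr).
\end{equation}
\end{enumerate}

\subsection{Discussion}

In an extended Bayes proof, one averages the risk over a proper prior and then
minimizes over $q$. This produces a new Bayes rule for each prior, and the work
lies in controlling those rules. We instead bound $\log(q/\hat p_f)$ by
$q/\hat p_f-1$ before averaging. The ratio $q/\hat p_f$ is nonnegative, so its
integral over $B_k$ is at most its integral over all of $G$. There the
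denominator cancels against $m(y,z)$, and $q$ integrates to one. The only limit
left is that of the numbers in eq.~\eqref{eq:key}. Location and scale are
handled together, and we need neither a maximal invariant nor the fact that
$\hat p_f$ is best among equivariant rules.

\begin{remark}
TM also refer to priors on the initial state. If $(\theta_0,\sigma_0)$ is taken
as the parameter, eq.~\eqref{eq:dgp} holds with $f$ the density of the DLM series
started at $\iota$, and $\hat p_f=\pD$ by definition. Theorem~\ref{thm:main}
therefore covers that reading too.
\end{remark}

\begin{remark}
Suppose that the covariates are random, Gaussian or not, with a law free of $g$,
and that Section~\ref{sec:dgp} holds conditionally on their path. The sets $B_k$
do not depend on the path, so eq.~\eqref{eq:key} can be integrated over it. The
theorem then also holds for the risk averaged over the covariates.
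\end{remark}

\section{Extension to misspecified processes}\label{sec:ext}

The hypothesis printed in TM's theorem is only that the responses and covariates
are Gaussian processes. They also mention lagged responses as possible
covariates, although these cannot be held fixed while $y$ is transformed. The
next result shows how far the conclusion extends. It is not used in the proof of
Theorem~\ref{thm:main}.

\begin{prop}\label{prop:sharp}
\leavevmode
\begin{enumerate}
\item[\textup{(a)}] The minimax risk is finite for $f=\fD$.
\item[\textup{(b)}] For any positive $f$ with finite minimax risk, $\pD$ is
minimax if and only if $\pD=\hat p_f$ almost everywhere.
\item[\textup{(c)}] Fix any DLM and covariate path, and let
$e\sim N(0,c^2I)$ and $\varepsilon\sim N(0,1)$ be independent. Then $\pD$ is
minimax for at most one $c>0$.
\item[\textup{(d)}] If the target is $N(x_{t+1}^\top\theta,\sigma^2)$ but the law
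of $y$ does not depend on $g$, every predictive density has unbounded risk.
\item[\textup{(e)}] If a covariate is a lagged response, the risk of $\pD$ need
not be constant, even for a correctly specified Gaussian model.
\end{enumerate}
\end{prop}

\begin{proof}
See Appendix~\ref{app:prop}.
\end{proof}

With independent Gaussian covariates, the processes in (c) are jointly Gaussian
and have TM's transition density. So their theorem is false if it is read as a
claim about every Gaussian law of the past. By (d), some link between the past
and the parameter is needed, and by (e), so is the path-wise treatment of the
covariates. By (b), every family of the form~\eqref{eq:dgp} in which $\pD$ is
minimax with finite risk is an instance of Theorem~\ref{thm:main}.

\section{Summary and Additional Comments}

Exact minimaxity of the random walk DLM follows from two uses of
eq.~\eqref{eq:haar} and one tangent line bound for the logarithm. The first use
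moves the prior from time $0$ to time $t+1$. The second turns an integral over
the data into a volume in the parameter space. The proof does not use the normal
and beta laws of the innovations. It holds for any laws of $w_s$ and $c_s>0$ and
any positive densities for $\varepsilon_s$, provided that the predictive density
is computed under those same laws. We make no claim about TM's further theorems
on semi-martingales and predictive synthesis.

\appendix
\section*{Supplementary material}

All changes in the order of integration below involve nonnegative functions and
are justified by Tonelli's theorem.

\section{Proof of Lemma~\ref{lem:main}}\label{app:lem}

(a) Since $T(ge)=gT(e)$, eq.~\eqref{eq:haar} gives
\[
\int_{\{T(y)\in C\}}m(y)\,dy=\E\int\ind\{gT(e)\in C\}\,\lambda(dg)=\lambda(C).
\]

(b) We have $m(y,z)>0$ because $f>0$. Applying (a) to compact sets that exhaust
$G$ shows that $m(y)<\infty$ almost everywhere. Left multiplication by
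$g=(\theta,\sigma)$ scales $\lambda$ by $\sigma^d$, and
$p_{gh}(gy,gz)=\sigma^{-t-1}p_h(y,z)$. Hence
\[
m(gy,gz)=\sigma^{d-t-1}m(y,z),\qquad m(gy)=\sigma^{d-t}m(y).
\]
So the null set $\{m(y)=\infty\}$ is invariant, and $\hat p_f$ is equivariant
outside it.

(c) The state $g_s=(\theta_s,\sigma_s)$ satisfies $g_s=g_{s-1}\cdot(c_sw_s,c_s)$.
Thus $g_{t+1}=g_0h$, where $h$, like $(e,\varepsilon)$ in eq.~\eqref{eq:err}, is
a function of the innovations alone. The DLM data are $(g_0he,g_0h\varepsilon)$.
Applying eq.~\eqref{eq:haar} with the innovations fixed gives, for Borel
$F\ge0$,
\[
\E\int F(g_0he,g_0h\varepsilon)\,\lambda(dg_0)
=\E\int F(ge,g\varepsilon)\,\lambda(dg)=\iint F(y,z)\,m(y,z)\,dz\,dy.
\]
So $m(y,z)$, computed from $\fD$, is the marginal density of the DLM data under
the initial prior $\lambda$, and $\pD=m(y,z)/m(y)$. \qed

\medskip
The last display holds for any $X$, which lets us check that the rank condition
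is necessary. If $\operatorname{rank}X<d$, then $p_g(y)$ is positive and is
unchanged when $\theta$ moves along $\ker X$, so $m(y)=\infty$. If
$\operatorname{rank}X=d=t$, then
$m(y)=|\det X|^{-1}\int_0^\infty d\sigma/\sigma=\infty$.

\section{Proof of Theorem~\ref{thm:main}}\label{app:thm}

\subsection{Constant risk}\label{app:const}

If $q$ is equivariant, substituting $z=g\varepsilon$ in the loss gives
$L(g,ge,q)=L(\iota,e,q)$, so $q$ has constant risk. In particular,
$L(g,ge,\hat p_f)=\ell(e)$ and $R_f(g,\hat p_f)=\E\,\ell(e)$.

\subsection{Lower bound}

For $k\ge2$, define three sets of pairs $(\theta,\sigma)\in G$:
\begin{align*}
K_k&=\{|\theta|\le k,\ \ k^{-1}\le\sigma\le k\},\\
B_k&=\{|\theta|\le k^2,\ \ k^{-k}\le\sigma\le1\},\\
C_k&=\{|\theta|\le k^2+k,\ \ k^{-k-1}\le\sigma\le k\}.
\end{align*}
From the group law and the definition of $\lambda$,
\[
B_kK_k\subset C_k,\qquad
\frac{\lambda(C_k)}{\lambda(B_k)}=\Bigl(1+\frac1k\Bigr)^d\Bigl(1+\frac2k\Bigr).
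\]

Let $q$ be any predictive density and put $u(y,z)=q(z\mid y)/\hat p_f(z\mid y)$.
Since $1+\log u\le u$,
\[
1+L(g,y,\hat p_f)\le L(g,y,q)+\int u(y,z)\,p_g(z\mid y)\,dz,
\]
and every term is nonnegative. Fix $g\in B_k$, put $y=ge$, and take expectations
over the event $\{T(e)\in K_k\}$. On this event $T(y)=gT(e)\in C_k$. Writing
$A_k$ for the left side of eq.~\eqref{eq:key}, we obtain
\begin{equation}\label{eq:step}
A_k\le R_f(g,q)+\iint_{\{T(y)\in C_k\}}u(y,z)\,p_g(y,z)\,dz\,dy.
\end{equation}
Now integrate over $g\in B_k$. We have
\[
u(y,z)\int_{B_k}p_g(y,z)\,\lambda(dg)\le u(y,z)\,m(y,z)=q(z\mid y)\,m(y).
\]
Since $q$ integrates to one in $z$, eq.~\eqref{eq:vol} shows that the last term
of eq.~\eqref{eq:step} contributes at most $\lambda(C_k)$. Dividing by
$\lambda(B_k)$ proves eq.~\eqref{eq:key}.

As $k\to\infty$, $A_k\uparrow1+\E\,\ell(e)$ by monotone convergence. Hence
$\E\,\ell(e)\le\sup_gR_f(g,q)$, and $q=\hat p_f$ attains equality by
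Appendix~\ref{app:const}. The statement about $\pD$ follows from
Lemma~\ref{lem:main}(c). \qed

\section{Proof of Proposition~\ref{prop:sharp}}\label{app:prop}

Write $x=x_{t+1}$, and let $H=\tfrac12(1+\log2\pi)$ be the entropy of $N(0,1)$.

(a) The Cauchy density with center $x^\top b(y)$ and scale $S(y)$ is
equivariant. Its constant risk is
\[
\log\pi-H+\E\Bigl[\log\bigl\{S(e)^2+(\varepsilon-x^\top b(e))^2\bigr\}
-\log S(e)\Bigr],
\]
which is finite if $\E\log^+|e|$ and $\E\log^-S(e)$ are finite. The logarithm of
a beta variable is integrable, so $\E|\log r_s|<\infty$, and
eq.~\eqref{eq:err} gives the first condition. For the second, take a unit vector
$a$ with $X^\top a=0$, so that $S(e)\ge|a^\top e|$. Given the $c_j$, the variable
$a^\top e$ is centered normal with variance at least $\min_sr_s^2$. Hence
$\E\log^-S(e)\le\sum_s\E|\log r_s|+\E\log^-|\varepsilon|<\infty$.

\medskip
(b) Sufficiency is Theorem~\ref{thm:main}. Conversely, suppose that $\pD$ is
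minimax and differs from $\hat p_f$ on a set of positive measure. Both are
equivariant, so their risks equal the same finite constant. Since $p_g(y,z)>0$
and the logarithm is strictly concave, $(\pD+\hat p_f)/2$ has strictly smaller
risk. It is also equivariant, so this smaller risk is constant. This contradicts
Theorem~\ref{thm:main}.

\medskip
(c) The minimax risk is finite, by the Cauchy density in (a). Under the prior
$\lambda$, the posterior is given by
\[
\theta\mid\sigma,y\sim N\bigl(b(y),c^2\sigma^2(X^\top X)^{-1}\bigr),\qquad
S(y)^2/(c^2\sigma^2)\mid y\sim\chi^2_{t-d}.
\]
So $\hat p_f$ is the Student density with $t-d$ degrees of freedom, center
$x^\top b(y)$, and squared scale
\begin{equation}\label{eq:student}
\frac{S(y)^2\,(c^{-2}+\kappa)}{t-d},\qquad \kappa=x^\top(X^\top X)^{-1}x.
\end{equation}
Different values of $c$ give different densities, and (b) applies.

\medskip
(d) Let $\mu$ be the law of $y$ and $\bar q(z)=\int q(z\mid y)\,\mu(dy)$. Take
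$\sigma=1$, and let $\phi$ be the standard normal density. By Jensen's
inequality, the risk is at least
$-H-\log\int\phi(z-x^\top\theta)\,\bar q(z)\,dz$. As the intercept tends to
infinity, the integral tends to zero by dominated convergence.

\medskip
(e) Take $t=3$, $y_0=0$, $x_s=(1,y_{s-1})^\top$, $W_s=0$, and $\beta=1$. The
likelihood has the same form as in (c) with $c=1$. By eq.~\eqref{eq:student},
$\pD$ is Cauchy with center $x^\top b$ and scale $S\sqrt{1+\kappa}$. Let
$\theta=(0,\rho)^\top$ and $\sigma=1$, so that $y_s=\rho y_{s-1}+\varepsilon_s$.

At $\rho=0$, the square of $\pD(z\mid y)$ is a nonzero rational function of
independent standard normal variables. For a nonzero polynomial $P$ in such
variables, $\log|P|$ is integrable: factor $P$ in its last variable, use
$\sup_{a\in\mathbb{C}}\E\log^-|\varepsilon-a|<\infty$, and apply induction to the
leading coefficient. So the risk at $\rho=0$ is finite.

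As $\rho\to\infty$, the line spanned by the lag column $(0,y_1,y_2)^\top$ tends
almost surely to the third coordinate axis. Since $S$ is the distance from
$(\varepsilon_1,\varepsilon_2,\varepsilon_3)^\top$ to the column space of $X$, it
follows that $S\to|\varepsilon_1-\varepsilon_2|/\sqrt2>0$. The Cauchy-Schwarz
inequality gives $\kappa\ge y_3^2/(y_1^2+y_2^2)\to\infty$. The loss is at least
$\log(\pi S\sqrt{1+\kappa})-H$, so it tends to infinity almost surely. By
Fatou's lemma the risk also tends to infinity, and so it is not constant. \qed

\end{document}
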